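\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\takeaway}[2]{\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Takeaway #1:} \emph{#2}}}\end{center}}

\title{Language Models as Uniform Approximations to Solomonoff Induction:\\
A Sharp Parameter Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan and Mei argued that a language model defines a computable lower bound on
the Solomonoff prior, and that this bound approaches the prior as the loss
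decreases. They gave no rate, and known approximation schemes converge only
one string or one length at a time. We prove that a single computable model
can approximate the Solomonoff prior \textbf{at all lengths simultaneously},
and we determine the \textbf{optimal rate}. With $N$ bits of parameters, the
smallest attainable worst-length error is
$\Theta\big(\sum_{k\ge N}2^{-K'(k)}\big)$, where $K'$ is prefix complexity
relative to the halting problem. The same law governs the $\ell_1$ error of
the prior, the excess loss per token, and the error of next-token prediction.
The lower bound holds for every architecture. This rate tends to zero more
slowly than any computable rate, yet in the limit of long contexts the optimal
error is $2^{-N\pm O(\log N)}$. Loss minimization in one explicit family of
models attains both rates.
\end{abstract}

\section{Introduction}

Large language models (LLMs) are trained to compress text, and Algorithmic
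Information Theory (AIT) supplies an ideal compressor and predictor: the
Solomonoff prior $M$ \citep{sol64,sol78}. Since $M$ is uncomputable, it is
natural to ask how close a language model can come to it.

Wan and Mei \citep{wan25} regard an LLM as a Turing machine and attach to it a
computable prior $\Mb$. Their main theorem (Theorem~2 there) states that
$\Mb(x)\le M(x)$ and that $\Mb(x)$ approaches $M(x)$ as the loss decreases.
Their Theorem~3 makes the corresponding claim for next-token probabilities.
The argument shows that a shorter code increases $\Mb(x)$, but it does not
bound the remaining gap, and its universal machine depends on the model. There
is also an apparent obstruction: every computable model fails forever on some
computable sequence that Solomonoff induction learns \citep{putnam,legg}.

We fix the universal machine first and determine the size of the gap. Write
$\tau(N)=\sum_{k\ge N}2^{-K'(k)}$. We construct a family of models whose
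$N$-bit loss minimizer satisfies
\[
\Mb(x)\le M(x)\ \text{ for all }x,\qquad
\sup_{n\ge 1}\ \sum_{|x|=n}\big(M(x)-\Mb(x)\big)=O(\tau(N))\longrightarrow 0 .
\]
Its excess loss per token and its expected next-token error obey the same
bound at every position (Theorems~\ref{thm:prior} and~\ref{thm:induction}).
No architecture improves any of the three bounds by more than a constant
factor (Theorem~\ref{thm:law}). The lower bound is far larger than the error of
about $2^{-N}$ that a single diagonal sequence forces, although that smaller
error is the correct one in the limit of long contexts. Finally, we show that
a model accurate at all lengths can be learned from finitely many documents
of bounded length (Corollary~\ref{cor:window}). As in \citep{wan25}, these
results concern computability. They make no claim about efficiency or gradient
descent.

\section{Related Works}

Young and Witbrock \citep{young} proposed that Transformers approximate
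Solomonoff induction, and \citep{sterkenburg,zenil} criticize this view.
Grau-Moya et al.\ \citep{grau} truncate running time, program length and output
length, and obtain pointwise convergence to $M$ as the cutoffs grow. Each of
their approximants vanishes beyond its length cutoff. We borrow their device of
padding finite outputs with an absorbing token. Shaw et al.\ \citep{shaw} and
Musat \citep{musat} relate Kolmogorov complexity to the cost of a network
chosen for a given dataset or string. Li and Teng \citep{liteng} assume that a
predictor is close to a Bayesian mixture in log-loss and derive the
consequences for prediction. We study which accuracy a fixed computable
predictor can have.

The closest technical work is by Legg \citep{legg}. Given the number of
programs of length at most $N$ with infinite output, his predictor waits until
that many programs have printed the next symbol. It eventually predicts every
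computable sequence of complexity at most $N$, and diagonalization shows that
about $N$ bits are necessary for this. Our construction uses his waiting idea,
with a probability in place of a count, as in Chaitin's treatment of the
halting probability \citep{chaitin}. Legg's guarantees concern eventual
prediction of deterministic sequences. They do not compare a model's
probabilities with $M$, and they give no bound at a specified length. The
uniform approximation and the matching lower bound $\tau(N)$ are, to our
knowledge, new. The link between finite outputs and the halting oracle, used
in Lemma~\ref{lem:tail}, goes back to Becher, Daicz and Chaitin \citep{becher}.

\section{Preliminaries}

\subsection{Language Models as Turing Machines}

Let $\B=\{0,1\}$ and $\mathcal V=\{0,1,\bot\}$, where $\bot$ is the
end-of-sequence token. Let $\mathcal Z_n$ be the set of padded strings
$y\bot^{n-|y|}$ with $y\in\B^*$ and $|y|\le n$. We write $\TV$ for total
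variation distance.

\begin{definition}[Architecture]\label{def:arch}
An architecture is an algorithm whose inputs are a parameter string
$\theta\in\B^*$, a context $x\in\B^*$ and a precision $k$. The parameter
$\theta$ is \emph{valid} if there are distributions $P_\theta(\cdot\mid x)$ on
$\mathcal V$ and numbers $\Mb_\theta(x)\ge0$ such that, for all $x$ and $k$,
the algorithm halts and returns rational approximations to them with error at
most $2^{-k}$.
\end{definition}

For $z\in\mathcal Z_n$, the probability $P_\theta(z)$ is the product of the
next-token probabilities, where $\bot$ is always followed by $\bot$. The loss
on $z$ is $-\ln P_\theta(z)$. In \citep{wan25}, the prior $\Mb_\theta$ comes
from arithmetic coding with $P_\theta$. In our construction it is $P_\theta$
times a simple function of the length. Our lower bounds assume no relation
between the two.

The definition covers neural networks whose weights are stored in $\theta$,
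with or without intermediate reasoning steps. In the other direction,
idealized Transformers with unboundedly many decoding steps can simulate any
Turing machine \citep{perez}, although our proofs do not use this fact.

\subsection{Prefix Complexity and Its Tail}

Let $K$ be prefix Kolmogorov complexity, and let $K'$ be prefix complexity
with an oracle for the halting problem. Define
\begin{equation}
\tau(n)=\sum_{k\ge n}2^{-K'(k)}\in(0,1].
\end{equation}
We use three standard facts \citep{lv}. First, $K'(j)\le K(j)+O(1)$ and
$2^{K(j)}=O(j\log^2(2j))$. Second, $K(\theta)\le N+K(N)+O(1)$ whenever
$|\theta|\le N$. Third, by the relativized coding theorem, a summable sequence
$p_k\ge0$ that is computable with the halting oracle satisfies
$p_k=O(2^{-K'(k)})$.

\subsection{Solomonoff Induction and Approximation Errors}

Fix a universal monotone machine $U$, the standard setting for Solomonoff's
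convergence theorem. In each step $U$ reads at most one bit and prints at most
one bit, and it simulates any other monotone machine after reading a fixed
prefix. Run $U$ on fair coin tosses. Let $Y$ be its finite or infinite output,
and let $Y^s$ be its output after $s$ steps. For $x\in\B^*$, set
\[
M(x)=\Pr(Y\text{ begins with }x),\qquad M^s(x)=\Pr(Y^s\text{ begins with }x).
\]
Then $M^s(x)$ is a computable rational number that increases to $M(x)$.
Solomonoff induction predicts $M(b\mid x)=M(xb)/M(x)$ for $b\in\B$. We call the
remaining probability $M(\bot\mid x)$.

Let $X$ and $X^s$ be $Y$ and $Y^s$ padded with $\bot$. Let $\mu_n$ and
$\mu^s_n$ be the laws of their first $n$ tokens. Thus $\mu_n(x)=M(x)$ for
$x\in\B^n$, and $\mu_n^s\to\mu_n$ as $s\to\infty$.

If a randomized algorithm prints a finite or infinite string $Z$, then
universality gives a constant $c>0$ such that
\begin{equation}\label{eq:univ}
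\Pr(Y\in S)\ge c\,\Pr(Z\in S)\quad\text{for every Borel set }S .
\end{equation}
Consider the algorithm that repeatedly stops, prints $0$, or prints $1$, with
probabilities $\frac12,\frac14,\frac14$. It shows that $Y$ equals each finite
string with positive probability, and that some rational $\kappa>0$ satisfies
\begin{equation}\label{eq:floor}
\mu_n(z)\ge 2\kappa\,4^{-n}\qquad(n\ge1,\ z\in\mathcal Z_n).
\end{equation}
Let $\Lambda$ be the last step at which $U$ prints, with $\Lambda=0$ for empty
output and $\Lambda=\infty$ for infinite output. Note that $\Lambda\ge|Y|$. Put
\[
a=\Pr(|Y|=\infty)\in(0,1),\qquad \sigma(n)=\Pr(n\le\Lambda<\infty).
\]
Lemma~\ref{lem:tail} shows that $\sigma(n)=\Theta(\tau(n))$ and that $\tau$
tends to zero more slowly than any computable rate.

\begin{definition}[Approximation Errors]
For valid $\theta$ and $n\ge1$, define
\begin{align*}
\Delta_n(\theta)&=\sum_{x\in\B^n}\big|M(x)-\Mb_\theta(x)\big|
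 &&\text{(prior error)},\\
R_n(\theta)&=\frac1n\sum_{z\in\mathcal Z_n}\mu_n(z)\ln\frac{\mu_n(z)}{P_\theta(z)}
 &&\text{(excess loss per token)},\\
d_n(\theta)&=\sum_{x\in\B^{n-1}}M(x)\,
 \TV\big(M(\cdot\mid x),P_\theta(\cdot\mid x)\big)
 &&\text{(next-token error)}.
\end{align*}
\end{definition}

Constants may depend on the fixed reference machines and on the architecture.
They do not depend on $\theta$, $N$ or $n$ unless a subscript says so.

\section{Main Results}

\subsection{Loss Minimization as a Uniform Approximation of the Solomonoff Prior}

\begin{theorem}[Training Approximates the Solomonoff Prior at All Lengths]
\label{thm:prior}
There are an architecture $\A^*$ and a constant $C$ with the following
properties. For $N\ge1$ and $\theta\in\B^N$, let $q_\theta$ be the binary
fraction $0.\theta$. Then $\theta$ is valid exactly when $q_\theta\le a$. For
valid $\theta$ we have $\Mb_\theta(x)=\max\{1,|x|/N\}\,P_\theta(x)$, and:
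\begin{enumerate}
\item \textbf{Upper Bound:} $\Mb_\theta(x)\le M(x)$ for every $x\in\B^*$.
\item \textbf{Loss Minimization:} For fixed $N$ and every $x\in\B^*$, the loss
on $x$ is nonincreasing in $q_\theta$, and $\Mb_\theta(x)$ is nondecreasing.
Hence the largest valid $N$-bit parameter $\theta_N$ minimizes the loss on all
binary strings at once. It satisfies $a-q_{\theta_N}<2^{-N}$.
\item \textbf{Uniform Approximation:} For every $n\ge1$,
\[
\Delta_n(\theta),\ R_n(\theta)\ \le\ C\big(a-q_\theta+\tau(\max\{N,n\})\big).
\]
\end{enumerate}
In particular, $\sup_n\Delta_n(\theta_N)$ and $\sup_nR_n(\theta_N)$ are
$O(\tau(N))$.
\end{theorem}

The parameter tells the model how long to simulate $U$. Write $q=q_\theta$. For
a horizon $h\ge N$, let $T(h)$ be the least $s\ge h$ such that
\begin{equation}\label{eq:clock}
\Pr(|Y^s|\ge h)>q\qquad\text{and}\qquad
\mu^s_n(z)\ge\kappa\,4^{-n}\ \text{ for all }1\le n\le h,\ z\in\mathcal Z_n .
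\end{equation}
Both conditions are decidable, because $Y^s$ depends on only $s$ coin tosses.
Let $W(0)=1$ and $W(n)=\min\{1,N/n\}$. The model $P_\theta$ is the law of the
following procedure:
\begin{enumerate}
\item Draw a horizon $H\ge N$ with $\Pr(H\ge n)=W(n)$.
\item Run $U$ on fresh coin tosses for $T(H)$ steps.
\item Keep the first $H$ output bits, or all of them if there are fewer, and
pad with $\bot$.
\end{enumerate}
For $x\in\B^*$ this gives
\begin{equation}\label{eq:model}
P_\theta(x)=\sum_{h\ge\max\{N,|x|\}}\frac{N}{h(h+1)}\,M^{T(h)}(x),
\qquad\text{and we set}\quad \Mb_\theta(x)=\frac{P_\theta(x)}{W(|x|)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
\emph{Validity.} Suppose $q\le a$. As $s$ grows, $\Pr(|Y^s|\ge h)$ increases to
$\Pr(|Y|\ge h)>a$. Together with \eqref{eq:floor}, this shows that
\eqref{eq:clock} holds for all large $s$. So $T$ is total and computable. The
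terms of \eqref{eq:model} with $h\ge m$ sum to at most $N/m$. Hence
$P_\theta(x)$ is a positive real, computable uniformly in $\theta$ and $x$.
The next-token probabilities and $\Mb_\theta$ are therefore computable too.

If $q>a$, then $T(h)$ is undefined for large $h$, because $\Pr(|Y|\ge h)$
decreases to $a$. We let the algorithm at precision $k$ start by computing
$T(N+k)$, so such a $\theta$ is invalid.

\emph{Items 1 and 2.} The weights in \eqref{eq:model} sum to $W(|x|)$. Thus
$\Mb_\theta(x)$ is an average of numbers $M^{T(h)}(x)\le M(x)$. Increasing $q$
makes \eqref{eq:clock} more restrictive, so no $T(h)$ decreases, and neither
does $P_\theta(x)$. Finally, $q_{\theta_N}=2^{-N}\lfloor 2^Na\rfloor$.

\emph{Item 3.} Fix $h\ge N$ and put $s=T(h)$. The first $h$ tokens of $X^s$ and
$X$ agree if $|Y^s|\ge h$, and also if $\Lambda\le s$. So they can differ only
on the two events
\[
\{s<\Lambda<\infty\}\qquad\text{and}\qquad\{|Y|=\infty,\ |Y^s|<h\}.
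\]
The first has probability at most $\sigma(h)$. The second has probability
\[
a-\Pr(|Y^s|\ge h)+\Pr(|Y^s|\ge h,\ |Y|<\infty)\ \le\ a-q+\sigma(h).
\]
Let $Q_n$ be the law of the model's first $n$ tokens conditional on $H\ge n$.
It is an average of the laws $\mu_n^{T(h)}$ over $h\ge\max\{N,n\}$. Since
$\sigma$ is nonincreasing,
\begin{equation}\label{eq:tv}
\TV(\mu_n,Q_n)\le\varepsilon_n:=a-q+2\sigma(\max\{N,n\}).
\end{equation}
On $\B^n$ we have $Q_n=\Mb_\theta\le M$. Therefore
$\Delta_n(\theta)=\mu_n(\B^n)-Q_n(\B^n)\le\varepsilon_n$.

For the loss, note that $P_\theta(z)\ge W(n)Q_n(z)$ and
$Q_n(z)\ge\kappa4^{-n}$ on $\mathcal Z_n$. If $u=\mu_n(z)$ exceeds $v=Q_n(z)$,
then
\[
u\ln\frac uv=(u-v)\ln\frac uv+v\ln\frac uv
\le(u-v)\Big(\ln\frac{4^n}{\kappa}+1\Big).
\]
Terms with $u\le v$ are nonpositive. Summing over $z$ gives
\[
R_n(\theta)\le\frac1n\ln\frac1{W(n)}
+\varepsilon_n\Big(\ln4+\frac{1+\ln(1/\kappa)}n\Big).
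\]
The first term vanishes for $n\le N$. For $n>N$ it is at most $(1+\ln n)/n$.
By Lemma~\ref{lem:tail}, each of $(1+\ln n)/n$, $\sigma(n)$ and $2^{-n}$ is
$O(\tau(n))$. This proves item 3 and the final assertion.
\end{proof}

\takeaway{1}{One number, the probability that a random program prints forever,
is enough to control the approximation of the Solomonoff prior at all lengths.}

\subsection{Next-Token Prediction as a Uniform Approximation of Solomonoff Induction}

A small loss per token bounds prediction errors only on average over
positions. The same model is in fact accurate at each position.

\begin{theorem}[Inference Approximates Solomonoff Induction at All Positions]
\label{thm:induction}
There is a constant $C$ such that every valid $\theta\in\B^N$ of $\A^*$ and
every $n\ge1$ satisfy
\[
d_n(\theta)\le C\big(a-q_\theta+\tau(\max\{N,n\})\big).
\]
In particular, $\sup_n d_n(\theta_N)=O(\tau(N))$ and
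$\limsup_n d_n(\theta_N)=O(2^{-N})$.
\end{theorem}

\begin{proof}
Let $G$ be the law of the model's first $n$ tokens conditional on $H\ge n-1$,
and put $G(x)=\sum_{v\in\mathcal V}G(xv)$ for $x\in\B^{n-1}$. An output that
begins with such an $x$ forces $H\ge n-1$. Hence
$G(xv)=G(x)P_\theta(v\mid x)$, and the triangle inequality gives
\begin{align*}
d_n(\theta)&=\frac12\sum_{x,v}\big|\mu_n(xv)-M(x)P_\theta(v\mid x)\big|\\
&\le\frac12\sum_{x,v}\big|\mu_n(xv)-G(xv)\big|+\frac12\sum_x\big|G(x)-M(x)\big|
\ \le\ 2\,\TV(\mu_n,G).
\end{align*}
Moreover, $\TV(G,Q_n)\le\Pr(H=n-1\mid H\ge n-1)$. This probability is $0$ for
$n\le N$, and it is $1/n=O(\tau(n))$ for $n>N$. Now apply \eqref{eq:tv}.
\end{proof}

The guarantee extends to contexts drawn from any computable measure $\nu$ on
$\B^\infty$. By \eqref{eq:univ} we have $\nu\le C_\nu M$, so the expected
distance between the two predictions under $\nu$ is at most
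$C_\nu\,d_n(\theta)$.

\subsection{Deriving the Parameter Scaling Law from the Solomonoff Prior}

Let $e$ be any of the three errors $\Delta$, $R$, $d$. For an architecture
$\A$, define
\[
\E_{\A}(N,n)=\min_{\theta\text{ valid},\ |\theta|\le N}\ \ \sup_{t\ge n}\ e_t(\theta),
\]
with $\min\emptyset=\infty$. This is the best error that $N$ bits can guarantee
at all lengths from $n$ onward.

\begin{theorem}[Parameter Scaling Law]\label{thm:law}
For each of the three errors and all $N,n\ge1$:
\begin{enumerate}
\item \textbf{Achievability:}
$\E_{\A^*}(N,n)\le C\big(2^{-N}+\tau(\max\{N,n\})\big)$.
\item \textbf{Optimality:} For every architecture $\A$ there is $c>0$ with
\[
\E_{\A}(N,n)\ge c\big(2^{-N-K(N)}+\tau(\max\{N,n\})\big).
\]
\item \textbf{Bounded Computation:} If the valid parameters of $\A$ are
computably enumerable, there is $c>0$ such that $\limsup_te_t(\theta)\ge c$ for
all valid $\theta$, whatever their size.
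\end{enumerate}
Consequently,
\[
\E_{\A^*}(N,1)=\Theta\Big(\sum_{k\ge N}2^{-K'(k)}\Big),\qquad
\lim_{n\to\infty}\E_{\A^*}(N,n)=2^{-N\pm O(\log N)} .
\]
\end{theorem}

The main difficulty is the term $\tau$ in item 2. An adversary that names the
model has prior weight only about $2^{-N}$. Lemma~\ref{lem:sync} instead uses
one randomized adversary against all models. For each model, it arranges that
a $\tau(N)$ share of its runs, up to a constant factor, defeat that model at
the \emph{same} length. Lemma~\ref{lem:error} converts this share into error.

\begin{proof}
Item 1 follows from Theorems~\ref{thm:prior} and~\ref{thm:induction} with
$\theta=\theta_N$.

For the other items, fix $\A$ and $e$. Lemma~\ref{lem:error} provides sets
$D(\theta,\ell)\subseteq\B^\ell$ and a constant $\ell_0$ such that
\begin{equation}\label{eq:convert}
\max_{\ell/2<t\le\ell}e_t(\theta)\ \ge\ \frac{M(D(\theta,\ell))}{12}-\frac1\ell
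\qquad(\theta\text{ valid},\ \ell\ge\ell_0),
\end{equation}
where $M(D)=\sum_{x\in D}M(x)$. Let $c_1$ be the constant that
Lemma~\ref{lem:sync} gives for these sets. By Lemma~\ref{lem:tail}, we can
choose $r_0\ge\ell_0$ such that $\sigma(r)>1/r$ and $c_1\sigma(r)/24\ge1/r$ for
all $r\ge r_0$.

Let $\theta$ be valid with $|\theta|\le N$, and put $r=\max\{N,n,r_0\}$.
Lemma~\ref{lem:sync}(a) gives $\ell\ge2r$ with
$M(D(\theta,\ell))\ge c_1\sigma(r)$. By \eqref{eq:convert}, some
$t>\ell/2\ge n$ has $e_t(\theta)\ge c_1\sigma(r)/24$. Since
$\sigma=\Theta(\tau)$ and $\tau(r)\ge\tau(r_0)\,\tau(\max\{N,n\})$, we obtain
\[
\sup_{t\ge n}e_t(\theta)=\Omega\big(\tau(\max\{N,n\})\big).
\]
Next, Lemma~\ref{lem:sync}(b) and \eqref{eq:convert} give
\[
\limsup_te_t(\theta)\ge c_12^{-K(\theta)}/12=\Omega\big(2^{-N-K(N)}\big).
\]
Averaging these two bounds proves item 2. Item 3 follows from
Lemma~\ref{lem:sync}(c) and \eqref{eq:convert}.
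\end{proof}

Item 3 is a form of Putnam's diagonal argument \citep{putnam}. It applies to
ordinary Transformers, and to models whose number of reasoning steps is
bounded by a total computable function of the parameters and the context. For
these classes, the claims of \citep{wan25} cannot hold uniformly in the length.
An open-ended search such as \eqref{eq:clock} is necessary.

The factor $2^{-K(N)}$ in item 2 cannot be removed. To see this we use
Martin-L\"of's device of storing information in the length of a string (see
\citep{lv}). Given $\theta\in\B^N$, write $N$ in binary as $1v$ and run $\A^*$
on $v\theta$. For any $j$, take $v$ to be the first $j$ binary digits of $a$.
This determines $N<2^{j+1}$, and we take $\theta$ to be the next $N$ digits.
Then $\limsup_te_t(\theta)=O(2^{-N-j})=O(2^{-N}/N)$ for infinitely many $N$.

\takeaway{2}{Additional parameters reduce the error exponentially fast in the
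limit of long contexts. At the worst context length they reduce it more slowly
than any computable rate.}

\subsection{Training from a Finite Context Window}

The parameter of $\A^*$ can be estimated by counting the training documents
that fill the context window.

\begin{corollary}[Length Generalization]\label{cor:window}
Let $\varepsilon,\delta\in(0,1)$ be rational, let $L\ge1$ satisfy
$\sigma(L)\le\varepsilon$, and let $m\ge\ln(2/\delta)/(2\varepsilon^2)$. Draw
$m$ independent documents from $\mu_L$, and let $\hat a$ be the fraction that
contain no $\bot$. Define $\theta\in\B^L$ by
$q_\theta=2^{-L}\lfloor2^L\max\{0,\hat a-2\varepsilon\}\rfloor$. With
probability at least $1-\delta$, this $\theta$ is valid for $\A^*$ and
\[
\sup_{n\ge1}\ \max\{\Delta_n(\theta),R_n(\theta),d_n(\theta)\}=O(\varepsilon).
\]
\end{corollary}

\begin{proof}
The mean of $\hat a$ is $\Pr(|Y|\ge L)\in[a,a+\sigma(L)]$. By Hoeffding's
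inequality, $a-\varepsilon\le\hat a\le a+2\varepsilon$ with probability at
least $1-\delta$. In that case $0\le a-q_\theta\le3\varepsilon+2^{-L}$. By
Lemma~\ref{lem:tail}, both $2^{-L}$ and $\tau(L)$ are $O(\varepsilon)$. Apply
Theorems~\ref{thm:prior} and~\ref{thm:induction} with $N=L$.
\end{proof}

\section{Conclusion}

Computable language models can approximate the Solomonoff prior and Solomonoff
induction to any expected accuracy, uniformly over all context lengths. With
$N$ bits of parameters the optimal error is $\Theta(\tau(N))$, and it falls to
$2^{-N\pm O(\log N)}$ in the limit of long contexts. This replaces the
qualitative approximation statement of Wan and Mei by a scaling law with upper
and lower bounds.

\appendix
\section*{Appendix}

\section{Limitations}

The architecture $\A^*$ simulates $U$ directly and is not practical. Each of its
models is computable, but the map $N\mapsto\theta_N$ is not, since that would
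contradict item 3 of Theorem~\ref{thm:law}. The window required in
Corollary~\ref{cor:window} grows faster than any computable function of
$1/\varepsilon$. The worst-length rate is determined up to a constant factor,
whereas the long-context rate is determined only up to the factor
$2^{K(N)}=O(N\log^2(2N))$. Finally, our errors are sums or expectations over
the strings of each length. Appendix~\ref{app:paths} shows that they cannot be
replaced by guarantees along entire sample paths.

\section{Three lemmas about monotone machines}

\begin{lemma}\label{lem:tail}
We have $\sigma(n)=\Theta(\tau(n))$ and $\tau(n)\to0$. Moreover,
$g(n)=o(\tau(n))$ for every computable nonincreasing function $g$ that tends
to zero.
\end{lemma}

\begin{proof}
For $k\ge1$, the event $\Lambda\ge k$ says that $U$ prints at some step
$s\ge k$. Its probability is lower semicomputable uniformly in $k$. Hence
$\Pr(\Lambda=k)$ is computable with the halting oracle, and the coding theorem
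gives $\Pr(\Lambda=k)=O(2^{-K'(k)})$. Summing over $k\ge n$ gives
$\sigma=O(\tau)$.

For the converse, let $V$ be the self-delimiting oracle machine that defines
$K'$. Consider the following algorithm with coin sequence $p$. At stage $s$ it
runs $V$ on $p$ for $s$ steps, answering oracle queries according to halting
within $s$ steps. If this run returns an integer $k$, the algorithm prints
zeros until its output has length at least $k$.

Suppose that $V$ with the true oracle halts on $p$ with output $k$. That
computation makes finitely many queries, so all sufficiently late stages
reproduce it. The algorithm's output is then finite and has length at least
$k$. By \eqref{eq:univ},
\[
\sigma(n)\ge\Pr(n\le|Y|<\infty)\ge c\,\tau(n).
\]

Kraft's inequality gives $\tau(n)\to0$. Given $g$, choose a computable strictly
increasing $f$ with $g(f(j))\le2^{-j}$. For $f(j)\le n<f(j+1)$ we have
$g(n)\le2^{-j}$, while $\tau(n)\ge2^{-K'(f(j+1))}\ge c_g/(j+1)^2$.
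\end{proof}

An \emph{extension rule} is a partial computable function $\phi(\theta,y,n)$
whose value, when defined, is a binary string of length $n$ that extends $y$.
Call $\theta$ \emph{total} if $\phi(\theta,y,n)$ is defined whenever $|y|\le n$.
For total $\theta$, put
\begin{equation}\label{eq:D}
D(\theta,n)=\{\phi(\theta,y,n):y\in\B^*,\ |y|\le\sqrt n\},\qquad
\text{so that }\ |D(\theta,n)|\le2^{\sqrt n+1}.
\end{equation}

\begin{lemma}[Synchronized Diagonalization]\label{lem:sync}
For every extension rule there is $c_1>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $r\ge1$, $\sigma(r)>1/r$, and $\theta$ is total with
$|\theta|\le r$, then $M(D(\theta,n))\ge c_1\sigma(r)$ for some $n\ge2r$.
\item[(b)] If $\theta$ is total, then $M(D(\theta,n))\ge c_12^{-K(\theta)}$ for
infinitely many $n$.
\item[(c)] For each computably enumerable set $\Theta$ of total parameters
there is $c_\Theta>0$ such that every $\theta\in\Theta$ has
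$M(D(\theta,n))\ge c_\Theta$ for infinitely many $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We define a single randomized algorithm, independent of $\theta$ and $r$.

\emph{Construction.} At stage $s$ the algorithm holds a deterministic table
that assigns a binary string $Z(u)$ to each $u\in\B^s$. At stage $0$ the only
entry is the empty string. At the start of each later stage, $u0$ and $u1$
inherit the entry of $u$.

A \emph{request} is a triple $(\theta,r,j)$ with $|\theta|\le r$ and
$1\le j\le r$. Here $\theta$ need not be total. Fix a computable enumeration of
all requests. Let $S_s(r,n)$ be the set of $u\in\B^s$ such that
$|Z(u)|\le\sqrt n$ and $U$, on input $u$, prints at some step in $[r,s]$.

A request $(\theta,r,j)$ is \emph{ready} at stage $s$ if it has not yet been
served and some $n$ with $2r\le n\le s$ satisfies both conditions below:
\begin{itemize}
\item the computation of $\phi(\theta,y,n)$ halts within $s$ steps for each
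$y$ with $|y|\le\sqrt n$;
\item $2^{-s}|S_s(r,n)|\ge j/r$.
\end{itemize}
Readiness is decidable, and only the finitely many requests with $2r\le s$ can
be ready. If some request is ready, we \emph{serve} the first one, using its
least suitable $n$. Serving it replaces $Z(u)$ by $\phi(\theta,Z(u),n)$ for all
$u\in S_s(r,n)$.

On coin sequence $p$, the algorithm keeps its printed output equal to the entry
of $p_{1:s}$. This is possible because entries are only ever extended. Let $Z$
be the final output, and let $\Lambda$ refer to the run of $U$ on the same $p$.

\emph{If $\Lambda$ is finite, then $Z$ is finite.} The entries along $p$ can be
changed only by requests with $r\le\Lambda$. There are finitely many such
requests, and each is served at most once.

\emph{The required request is served.} Fix $\theta$ and $r$ as in (a). Let $j$
be the largest integer with $j/r<\sigma(r)$. Then $1\le j\le r$ and
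$j/r\ge\sigma(r)/2$. By the preceding paragraph, the events
$\{r\le\Lambda<\infty,\ |Z|\le\sqrt n\}$ increase with $n$ to
$\{r\le\Lambda<\infty\}$. Hence there is a fixed $n\ge2r$ such that
\[
\Pr\big(r\le\Lambda\le s,\ |Z|\le\sqrt n\big)>j/r\qquad\text{for all large }s .
\]
Every $p$ in this event has $p_{1:s}\in S_s(r,n)$. Since $\theta$ is total, the
request $(\theta,r,j)$ is therefore ready at every sufficiently late stage,
unless it has already been served. Only finitely many requests precede it, so
it is eventually served, with some length $n'\ge2r$.

It follows that $Z$ begins with a member of $D(\theta,n')$ with probability at
least $j/r\ge\sigma(r)/2$. Now \eqref{eq:univ} proves (a).

(b) This is the classical diagonal argument \citep{putnam,legg}. The algorithm
reads a prefix program for $\theta$ from its coins. Starting from the empty
string $y_0$, it prints the successive extensions
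$y_{i+1}=\phi(\theta,y_i,(|y_i|+1)^2)$. For total $\theta$ and $i\ge1$ we have
$y_i\in D(\theta,|y_i|)$, and \eqref{eq:univ} gives
$M(y_i)\ge c\,2^{-K(\theta)}$.

(c) We may assume that $\Theta$ is nonempty. Take a computable list
$\theta^{(0)},\theta^{(1)},\dots$ of its members in which each occurs
infinitely often. Put $y_{i+1}=\phi(\theta^{(i)},y_i,(|y_i|+1)^2)$, again with
$y_0$ empty. The $y_i$ are prefixes of one computable sequence, so
$\inf_iM(y_i)>0$. Also $y_{i+1}\in D(\theta^{(i)},|y_{i+1}|)$.
\end{proof}

\begin{lemma}\label{lem:error}
For each architecture and each $e\in\{\Delta,R,d\}$ there is an extension rule
under which every valid $\theta$ is total and
\[
\max_{n/2<t\le n}e_t(\theta)\ge\frac{M(D(\theta,n))}{12}-\frac1n
\qquad\text{for all }n\ge\ell_0,
\]
where $\ell_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $D=D(\theta,n)$ and $m=M(D)\le1$. Throughout, $n$ is sufficiently large
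and ties are broken lexicographically.

\emph{Prior error.} Approximate $\Mb_\theta$ within $2^{-n}$ on all extensions
of $y$ of length $n$. Let $\phi(\theta,y,n)$ be the extension with the smallest
approximation. If $\sum_{x\in\B^n}\Mb_\theta(x)>2$, then
$\Delta_n(\theta)\ge1\ge m$.

Otherwise, each $y$ with $|y|\le\sqrt n$ has an extension of length $n$ with
value at most $2^{1+\sqrt n-n}$. The chosen extension has value at most
$2^{1+\sqrt n-n}+2^{1-n}\le2^{2+\sqrt n-n}$. By \eqref{eq:D},
\[
\Delta_n(\theta)\ge m-\sum_{x\in D}\Mb_\theta(x)\ge m-2^{3+2\sqrt n-n}\ge m-\frac1n .
\]

For the other two errors we use the \emph{greedy rule}. It extends $y$ one bit
at a time. At each step it approximates the probabilities of $0$ and $1$ within
$1/16$ and appends the bit with the smaller approximation. That bit has true
probability at most $\frac12+\frac18<\frac23$.

\emph{Excess loss.} We have
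$P_\theta(D)\le2^{\sqrt n+1}(2/3)^{n-\sqrt n}\le \exp(-n/3)$. Apply the log-sum
inequality to $D$ and to its complement in $\mathcal Z_n$. Since binary entropy
is at most $\ln2$,
\[
nR_n(\theta)\ge m\ln\frac1{P_\theta(D)}-\ln2\ge\frac{mn}3-1 .
\]

\emph{Next-token error.} Put
$\delta(y)=\TV(M(\cdot\mid y),P_\theta(\cdot\mid y))$ and
$D'=\{x\in D:M(x)\ge \exp(-n/12)\}$. By \eqref{eq:D}, $M(D')\ge m-1/n$. For
$x\in D'$, the inequality $1-u\le-\ln u$ gives
\[
\sum_{t\le n}\big(1-M(x_t\mid x_{<t})\big)\le-\ln M(x)\le\frac n{12}.
\]
For $t>n/2\ge\sqrt n$, the bit $x_t$ was chosen by the greedy rule, so
$\delta(x_{<t})\ge M(x_t\mid x_{<t})-\frac23$. There are at least $n/2$ such
positions. Therefore
\begin{equation}\label{eq:path}
\sum_{n/2<t\le n}\delta(x_{<t})\ge\frac n6-\frac n{12}=\frac n{12}
\qquad(x\in D').
\end{equation}
The length-$n$ extensions of a string $y$ have total $M$-weight at most $M(y)$.
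Thus $d_t(\theta)\ge\sum_{x\in D'}M(x)\,\delta(x_{<t})$ for $t\le n$. Summing
over $t$ and using \eqref{eq:path} gives
\[
\sum_{n/2<t\le n}d_t(\theta)\ge\Big(m-\frac1n\Big)\frac n{12}.
\]
The sum has at most $n$ terms, which proves the claim.
\end{proof}

\section{Individual Sample Paths}\label{app:paths}

V'yugin \citep{vyugin} showed that a randomized algorithm can produce sequences
that defeat all computable forecasters. We record the form of this phenomenon
that limits our results. It follows from Kurtz's theorem \citep{kurtz,dh}:
almost every infinite binary sequence computes a $1$-generic sequence. The only
property of a $1$-generic sequence that we need is that it has a prefix in
every computably enumerable set that contains an extension of each string.

\begin{proposition}
There is $\gamma>0$, depending only on $U$, such that the following hold for
every architecture and every valid $\theta$.
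\begin{enumerate}
\item[(a)] With probability at least $\gamma$, the output $Y$ is infinite and
$\TV(M(\cdot\mid Y_{<t}),P_\theta(\cdot\mid Y_{<t}))\ge1/12$ for infinitely
many $t$.
\item[(b)] $\liminf_n\sum_{x\in\B^n}|M(x)-P_\theta(x)|\ge\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are countably many algorithms, so by Kurtz's theorem one of them prints a
$1$-generic sequence with positive probability. By \eqref{eq:univ},
$\gamma:=\Pr(Y\text{ is $1$-generic})>0$.

Use the greedy rule. For each $k$, the set $\bigcup_{n\ge k}D(\theta,n)$ is
computably enumerable and contains an extension of each string. So a
$1$-generic $Y$ has $Y_{1:n}\in D(\theta,n)$ for infinitely many $n$.

Consider the algorithm that picks $y$ with probability $\frac12 4^{-|y|}$,
prints it, and continues greedily forever. By \eqref{eq:univ}, for large $n$
every $x\in D(\theta,n)$ satisfies
$M(x)\ge c_\theta4^{-\sqrt n}\ge \exp(-n/12)$. Hence \eqref{eq:path} applies to
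these prefixes of $Y$, which proves (a).

The ratio $\rho_n=P_\theta(X_{1:n})/\mu_n(X_{1:n})$ is a nonnegative martingale,
so it converges almost surely. On the prefixes just found,
$\rho_n\le(2/3)^{n-\sqrt n}\exp(n/12)$, which tends to zero. So the limit is
zero almost surely on the event that $Y$ is $1$-generic. The sum in (b) equals
$\mathbb E\big[\mathbf 1\{|Y|\ge n\}\,|1-\rho_n|\big]$, and Fatou's lemma
proves (b).
\end{proof}

By (a), the expectation in Theorem~\ref{thm:induction} cannot be replaced by
almost sure convergence. By (b), the rescaling by length in
Theorem~\ref{thm:prior} cannot be omitted.

\end{document}
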